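# Differentially Private Quantiles with Instance-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of $m$ quantiles of a real-valued dataset under pure $\varepsilon$-differential privacy. Let $\psi$ be the ratio of the domain length to the minimum distance between data points. For well-separated quantiles, Imola, Boninsegna, Keller, Aamand, Roy Chowdhury and Pagh obtained maximum rank error $O((\log\psi+\log^2 m)/\varepsilon)$. Neither term can be improved in the worst case.

We replace the term $\log\psi/\varepsilon$ by the best error attainable on the given dataset. For every dataset and every set of quantiles, our polynomial-time mechanism has error
$$O\Big(\mathsf{OPT}+\frac{\log\log\psi+\log^2 m}{\varepsilon}\Big).$$
Here $\mathsf{OPT}$ is the error of the best $\Theta(\varepsilon)$-private mechanism that is told in advance all distances between data points to within 1%. Both additive terms are necessary. The mechanism needs neither a gap between quantiles nor a bound on $\psi$, and it retains the earlier worst-case guarantee. On data that are regular near the queried quantiles, the dependence on $\psi$ falls from $\log\psi$ to $\log\log\psi$.

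## 1 Introduction

Given $n$ real numbers and levels $q_1\le\dots\le q_m$, a private quantile mechanism should return points whose ranks are close to $q_1n,\dots,q_mn$. Its error is the largest deviation in rank. In this introduction we take $m\ge2$, $\varepsilon\le 1$ and failure probability $1/m$.

Imola et al. [1] achieve error $O((\log\psi+\log^2m)/\varepsilon)$ under pure differential privacy, provided consecutive levels are $\Omega(m\log m\log\psi/(\varepsilon n))$ apart. A packing argument shows that the first term is needed for some datasets. Recent lower bounds for continual counting [2, 3] imply the same for the second (see Appendix C).

However, $\psi$ is a crude measure of difficulty. It is at least $n-1$ when the points are distinct, and one close pair of points or a generous bound on the domain makes it huge. We ask what error a particular dataset forces, and whether a single mechanism can attain that error on every dataset. Our results are as follows.

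- **Instance optimality (Theorem 5.3).** One $\varepsilon$-private mechanism competes, on every input, with all $\Theta(\varepsilon)$-private mechanisms tailored to that input. A competitor only has to succeed on copies of the input in which distances change by at most 1%. We lose a constant factor and an additive $O((\log\log\psi+\log^2m)/\varepsilon)$.
- **Explicit bounds (Corollary 5.4).** If the spacing of the data near each quantile is regular up to a factor $\rho$, then $\log\psi$ is replaced by $\log\rho+\log\log\psi$. Samples from any log-concave density have $\rho=O(1)$ away from the extreme ranks. As a by-product, the bound of [1] holds for all quantiles.
- **Matching lower bounds (Theorem 6.1).** Each additive term is unavoidable, even on inputs where a tailored mechanism has error zero.

| Result | Condition | Error times $\varepsilon$, up to constants |
|---|---|---|
| Kaplan et al. [4] | distinct points | $\log\psi\log^2m+\log^3m$ |
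| Imola et al. [1] | distinct points, known $\psi$, quantile gap | $\log\psi+\log^2m$ |
| Theorem 5.3 | none | $\varepsilon\,\mathsf{OPT}+\log\log\psi+\log^2m$ |
| Corollary 5.4(a) | $(\rho,O(\log m))$-regular data | $\log\rho+\log\log\psi+\log^2m$ |
| Corollary 5.4(b) | distinct points | $\log\psi+\log^2m$ |

*Table 1: Guarantees under pure differential privacy.*

### 1.1 Relation to Past Work

The standard tool for one quantile is the exponential mechanism [5, 6]. It underlies the methods for many quantiles in [7, 4, 1]. Dwork, Naor, Reingold and Rothblum [8] answer all threshold queries on a domain of size $b$ with error $O((\log b+\log^2n)/\varepsilon)$. Imola et al. also give an approximately private mechanism with a milder gap condition and the same error as their pure one. Corollary 5.4(b) implies both of their bounds for $\varepsilon\le1$.

Several earlier guarantees depend on the data. Dong and Yi [9] replace the domain size by the range of the data. Khodak, Amin, Dick and Vassilvitskii [10] bound the error through the mass that a public prior places near each quantile. Lalanne, Garivier and Gribonval [11] treat samples from densities that are bounded below. These results do not compare the rank error with that of the best mechanism for each dataset. Section 5.2 shows that the exponential mechanism can fail this comparison by an exponential margin, already for the median.

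Asi and Duchi [12] studied instance optimality for private estimation. Our benchmark follows the neighborhood-based approach of Feldman, McMillan, Sivakumar and Talwar [13] for density estimation. Their neighborhoods perturb probability masses, and ours perturb distances.

**Our Approach.** We express the difficulty of a dataset through an inequality on dyadic intervals, of the kind known in harmonic analysis as a Carleson packing condition. A packing argument in the style of Hardt and Talwar [14] shows that the inequality is necessary for accuracy. To show that it is sufficient, we select intervals for all quantiles at once, and penalize each candidate by the amount by which it violates the inequality. The criterion, the lower bound and the penalized selection are the new parts of this paper.

Other parts are borrowed. Cutting the sorted data at ranks perturbed by continual counting is the idea of [1], with earlier slicing arguments in [15, 16]. Choosing a prefix length, then a prefix, and then an endpoint follows the approximately private algorithms of [17, 15]. An exponential mechanism over whole subtrees appears in recent work on hierarchical heavy hitters [18], where the error is linear in the height of the tree.

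**Limitations.** Our constants are large, and we report no experiments. The competitor's privacy parameter is smaller than ours by a constant factor. We do not claim that this can be traded for a constant factor in error. Optimality is proved only among purely private mechanisms.

## 2 Background

A dataset is a finite multiset $X\subset(0,1)$ with sorted elements $x_{(1)}\le\dots\le x_{(n)}$. Any bounded domain can be mapped affinely into $(0,1)$. The *spread* $\psi$ is the least number that is at least $4$ and such that unequal points of $X$ are at least $1/\psi$ apart. We write $X(a)$ for the number of points in a set $a$, and $\mathsf{rank}_X(z)$ for the number of points below $z$. Logarithms written $\log$ have base 2.

For $Q=(q_1,\dots,q_m)\in[0,1]^m$, let $r_i=\lfloor q_in\rfloor$. As in [1], the error of $Z\in[0,1]^m$ is
$$\mathrm{Err}_X(Q,Z)=\max_i|\mathsf{rank}_X(z_i)-r_i|.$$

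**Differential Privacy.** A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]$ for all events $S$ and all adjacent $X,X'$. Under *add/remove* adjacency one point is inserted or deleted, and under *substitute* adjacency one point is replaced.

We use composition, group privacy and the exponential mechanism [5]. The last says that if $\pi$ is public and every score changes by at most $s$ between adjacent inputs, then sampling $o$ with probability proportional to $\pi(o)e^{\mathrm{score}(o)/\kappa}$ is $(2s/\kappa)$-DP.

**The Benchmark.** A mechanism that knows $X$ exactly can hard-code the answer, so the competitor must be left some uncertainty. For $0<\eta\le1/2$, an *$\eta$-distortion* is an increasing bijection $f$ of $[0,1]$ with
$$(1-\eta)|x-y|\le|f(x)-f(y)|\le(1+\eta)|x-y|\quad\text{for all }x,y.$$

**Definition 2.1.** $\mathsf{OPT}_{\varepsilon,\eta}(X,Q)$ is the least integer $h\ge0$ for which some mechanism $\mathcal M$, $\varepsilon$-DP under substitute adjacency on datasets of size $n$, satisfies
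$$\Pr\big[\mathrm{Err}_{f(X)}(Q,\mathcal M(f(X)))\le h\big]\ge\tfrac12\quad\text{for every }\eta\text{-distortion }f.$$

The competitor $\mathcal M$ may depend on $X$, $Q$ and $\eta$, and it need not be efficient. The introduction uses $\eta=0.01$.

Throughout, $0<\varepsilon\le1$, $0<\beta\le1/2$ and $\kappa=\lceil90/\varepsilon\rceil$.

## 3 Proposed Algorithm: $\mathsf{CellQuantiles}$

### 3.1 Technical Overview

A *cell* of depth $d\ge0$ is an interval $[i2^{-d},(i+1)2^{-d})\subseteq[0,1)$, and $|v|$ is the length of the cell $v$. Cells form an infinite binary tree, in which we count each cell among its own ancestors. Write $v\Subset a$ if $v\subset a$ and the two cells share no endpoint. In that case both neighbors of $v$ at its own depth lie in $a$. For a set $T$ of cells, put
$$N_T(a)=|\{v\in T:v\Subset a\}|.$$

Fix $\mathbf r\in\mathbb Z^m$ and an integer $h\ge0$. A cell $[y,y')$ *$h$-encloses* $r_i$ if
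$$\mathsf{rank}_X(y)<r_i-h\quad\text{and}\quad\mathsf{rank}_X(y')>r_i+h.$$
Let $T_h=T_h(X,\mathbf r)$ be the set of cells that $h$-enclose some $r_i$. It is closed under taking ancestors, and each of its cells holds at least $2h+2$ points.

An estimate of $r_i$ with error at most $h$ lies in every cell that $h$-encloses $r_i$. Informally, an accurate output therefore reveals about $N_{T_h}(a)$ bits about the points inside $a$, while privacy allows only about $\varepsilon X(a)$ bits. Cells touching the boundary of $a$ are not counted, because points just outside $a$ can help to locate them.

**Definition 3.1.** An integer $h\ge0$ is *admissible* for $(X,\mathbf r)$ if

- **(A1)** $2\kappa N_{T_h}(a)\le X(a)+h$ for every cell $a$, and
- **(A2)** $\kappa\ln(\mathrm{depth}(v)+2)\le h$ for every $v\in T_h$.

Let $H(X,\mathbf r)$ be the least admissible integer. It exists because $T_n$ is empty.

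The extra $h$ in (A1) makes $H$ stable enough to estimate privately.

**Lemma 3.2.** Adding or removing a point changes $H(X,\mathbf r)$ by at most $1$. Also, $|H(X,\mathbf r)-H(X,\mathbf r')|\le\|\mathbf r-\mathbf r'\|_\infty$. For $H=H(X,\mathbf r)$, every cell $a$ satisfies $\kappa N_{T_H}(a)\le X(a)$.

The proof is in Appendix A. Our mechanism estimates $H$ and takes slices of roughly that size on both sides of each noisy target rank. The noise is that of the binary tree mechanism, rounded to integers.

**Lemma 3.3** ([19, 20]; see [1, Lemma 3.1])**.** For every $p\ge1$ there is an efficiently samplable $\xi\in\mathbb Z^p$ with two properties.

1. For every $\mathbf t\in\mathbb Z^p$ and every $\mathbf e=(0,\dots,0,1,\dots,1)$, the probabilities $\Pr[\xi=\mathbf t]$ and $\Pr[\xi=\mathbf t+\mathbf e]$ are within a factor $e^{1/\kappa}$.
2. With probability at least $1-\beta$, $\|\xi\|_\infty=O(\kappa\log(2p)\log(2p/\beta))$.

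For each target we then find a depth at which exactly one cell meets both slices. The hard step is to name this cell. There may be about $\psi$ cells at that depth, and a slice with far fewer than $\log\psi/\varepsilon$ points cannot single one out. We therefore penalize tuples of cells whose ancestors violate the packing condition. The correct tuple has no penalty. The penalty reduces the effective number of alternatives per target to $\mathrm{poly}(m,\log\psi)$, and small slices can choose among that many.

### 3.2 Implementation Details

Fix an integer $w=\Theta(\kappa\log(2m)\log(2m/\beta))$ such that $w\ge\kappa\ln(1000m^3/\beta)$ and $\Pr[\|\xi\|_\infty>w]\le\beta/4$ for all $p\le m$.

The algorithm cuts the data into *blocks* $Y_1,\dots,Y_{p+1}$. The following definitions apply to any tuple of multisets. For $j\le p$, let $S_j^-$ be the $k$ largest points of $Y_j$ and $S_j^+$ the $k$ smallest points of $Y_{j+1}$. A block with fewer than $k$ points is taken whole. Put
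$$s_j(v)=\min\{S_j^-(v),S_j^+(v)\},\qquad g_j(d)=\max_{\mathrm{depth}(v)=d}s_j(v).$$

A tuple of cells $\mathbf u=(u_1,\dots,u_p)$ is *ordered* if $u_j$ is never entirely to the left of $u_i$ for $i<j$. Let $T(\mathbf u)$ be the set of all ancestors of its cells. Its *deficit* with respect to a multiset $P$ is
$$\mathsf{def}_P(\mathbf u)=\max_{\mathcal A}\sum_{a\in\mathcal A}\big(\kappa N_{T(\mathbf u)}(a)-P(a)\big),$$
where $\mathcal A$ ranges over finite families of pairwise disjoint cells, including the empty family.

**Algorithm 1: $\mathsf{CellQuantiles}(X,Q,\varepsilon,\beta)$**

1. **Calibrate.** Draw independent integers $\zeta_1,\zeta_2$ with $\Pr[\zeta=i]\propto e^{-|i|/\kappa}$. Set $\tilde n=n+\zeta_1$, $\bar r_i=\lfloor q_i\tilde n\rfloor$ and $\tilde H=H(X,\bar{\mathbf r})+\zeta_2$. Set $k=12(\max\{\tilde H,0\}+3w)$ and $\Delta=k+2w$.
2. **Thin.** Greedily choose a maximal subset $t_1<\dots<t_p$ of $\{\bar r_1,\dots,\bar r_m\}\cap[\Delta,\tilde n-\Delta]$ whose elements are at least $\Delta$ apart. If $p=0$, go to Step 7.
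3. **Cut.** Set $\tilde{\mathbf t}=\mathbf t+\xi$ and $\tilde t_{p+1}=\infty$. Put $x_{(i)}$ in the block $Y_j$ with the least $j$ such that $\tilde t_j\ge i$.
4. **Choose depths.** Independently for each $j$, draw an integer $D_j\ge0$ with
$$\Pr[D_j=d]\propto\frac{\exp\big(\min\{g_j(d),\,k-g_j(d+1)\}/\kappa\big)}{(d+1)(d+2)}.$$
5. **Choose cells.** Set $L=\max_jD_j$ and $K=\kappa p(L+1)$. Let $P$ consist of the $K$ smallest and $K$ largest points of each block, taking the whole block if it has at most $2K$ points. Among ordered tuples with $\mathrm{depth}(u_j)=D_j$ for all $j$, draw $\mathbf u$ with probability proportional to
$$W(\mathbf u)=\exp\Big(\frac1\kappa\Big(\sum_js_j(u_j)-\mathsf{def}_P(\mathbf u)\Big)\Big).$$
6. **Choose points.** Independently for each $j$, draw $\hat z_j$ from the two endpoints and the midpoint of $u_j$, with probability proportional to $e^{b_j(z)/\kappa}$. Here $b_j(z)=\min\{S_j([0,z)),S_j([z,1))\}$, and $S_j$ is the multiset union of $S_j^-$ and $S_j^+$.
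7. **Return** $z_i=0$ if $\bar r_i<\Delta$. Otherwise return $z_i=1$ if $\bar r_i>\tilde n-\Delta$. In all other cases return $z_i=\hat z_j$, where $t_j$ is nearest to $\bar r_i$.

Step 5 can be sampled by dynamic programming (Appendix B.2).

## 4 Privacy Analysis

The proofs for this section are in Appendix A.

**Technical Challenge.** Inserting one point shifts the contents of all later blocks. Imola et al. hide this shift by coupling the noise vectors. Their coupling applies when the noisy slices are disjoint, and their gap condition makes the remaining event negligible. We need a coupling that covers every noise vector.

**Key Idea.** Step 3 produces a partition even when the noisy ranks collide or are out of order. For this rule, the delayed shift that [1, Lemma 4.1] uses for removals becomes a bijection of all of $\mathbb Z^p$. Let $Y(X,\tilde{\mathbf t})$ be the resulting tuple of blocks. An *edit* inserts one point into one block or deletes one point from it.

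**Lemma 4.1.** Let $X'$ be $X$ with one point added. There is a bijection $\sigma$ of $\mathbb Z^p$ such that, for every $\tilde{\mathbf t}$, the vector $\sigma(\tilde{\mathbf t})-\tilde{\mathbf t}$ has the form $(0,\dots,0,1,\dots,1)$, possibly with no ones, and $Y(X,\tilde{\mathbf t})$ and $Y(X',\sigma(\tilde{\mathbf t}))$ differ by at most three edits.

The cells of a family $\mathcal A$ are disjoint, so the deficit has constant sensitivity however deep the tree is. Together with the lemma, this gives the privacy guarantee.

**Theorem 4.2.** $\mathsf{CellQuantiles}$ is $(\varepsilon/2)$-DP under add/remove adjacency and $\varepsilon$-DP under substitute adjacency.

## 5 Utility Analysis

From now on $H=H(X,\mathbf r)$ refers to the true ranks $r_i=\lfloor q_in\rfloor$. We give a general bound in terms of $H$ and then specialize it. The proofs are in Appendix B.

**Theorem 5.1.** For every $X$ and $Q$, with probability at least $1-\beta$, $\mathsf{CellQuantiles}$ satisfies
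$$\mathrm{Err}_X(Q,Z)\le24H+124w$$
and uses $\mathrm{poly}(n,m,1/\varepsilon,\log\psi,\log(1/\beta))$ real arithmetic and sampling operations.

### 5.1 Instance Optimality

No tailored mechanism can do better than $H$, unless $H$ is already small.

**Theorem 5.2.** For every $X$, $Q$ and $0<\eta\le1/2$,
$$H\le\max\Big\{\mathsf{OPT}_{\varepsilon/1100,\eta}(X,Q),\ \lceil32\kappa\log(1/\eta)\rceil,\ \lceil\kappa\ln(2+\log\psi)\rceil\Big\}.$$

Theorems 4.2, 5.1 and 5.2 combine into our main result.

**Theorem 5.3.** $\mathsf{CellQuantiles}$ is $\varepsilon$-DP under both adjacency notions. For every $X$, $Q$ and $0<\eta\le1/2$, with probability at least $1-\beta$,
$$\mathrm{Err}_X(Q,Z)\le24\,\mathsf{OPT}_{\varepsilon/1100,\eta}(X,Q)+O\Big(\frac{\log\log\psi+\log(1/\eta)+\log(2m)\log(2m/\beta)}{\varepsilon}\Big).$$

The mechanism is given neither $\psi$ nor $\eta$. The additive term keeps the same order when $\eta$ is as small as $1/\mathrm{poly}(m,\log\psi)$.

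### 5.2 Explicit Guarantees

Let $k_1=2\kappa\log(2\psi)$ and $\rho,k_0\ge1$. A dataset of distinct points is *$(\rho,k_0)$-regular at $Q$* if, for every $i$ and every integer $k\in[k_0,k_1]$, we have $4k<r_i\le n-4k$ and
$$x_{(r_i+4k)}-x_{(r_i-4k)}\le\rho\cdot\min\{x_{(r_i+k)}-x_{(r_i)},\ x_{(r_i)}-x_{(r_i-k)}\}.$$
This constrains only the $O(\log\psi/\varepsilon)$ points nearest in rank to each quantile. The scale of the data may differ arbitrarily from one quantile to another.

**Corollary 5.4.** Let the points of $X$ be distinct. With probability at least $1-\beta$, the error of $\mathsf{CellQuantiles}$ is

- **(a)** $O\big(k_0+(\log\rho+\log\log\psi+\log(2m)\log(2m/\beta))/\varepsilon\big)$ if $X$ is $(\rho,k_0)$-regular at $Q$;
- **(b)** $O\big((\log\psi+\log(2m)\log(2m/\beta))/\varepsilon\big)$ in all cases.

**Lemma 5.5.** Let $X$ be an i.i.d. sample from a log-concave density on $(0,1)$. For some $k_0=O(\log(2m/\beta))$, the following holds with probability at least $1-\beta$. If $\min\{r_i,n-r_i\}\ge32k_1+k_0$ for all $i$, then $X$ is $(96,k_0)$-regular at $Q$.

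For such samples and constant $\beta$, we improve on the guarantee of [1] by an unbounded factor whenever $\log^2m=o(\log\psi)$.

On some inputs no analysis of the usual exponential mechanism could give such a gain. By this we mean the mechanism with density proportional to $e^{-\varepsilon\,\mathrm{Err}/2}$ on $[0,1]$, which is the single-quantile routine in [4, 1].

**Lemma 5.6.** For every $\psi\ge16$ there is a dataset of spread $\psi$ whose median has $H=O(\log\log\psi/\varepsilon)$, while the exponential mechanism has error at least $\lfloor\ln\psi/\varepsilon\rfloor$ with probability at least $1-4/\sqrt\psi$.

## 6 Lower Bounds for the Additive Terms

Call $(X,Q)$ *$\eta$-trivial* if one fixed output has error zero on every $\eta$-distortion of $X$. Then $\mathsf{OPT}_{\varepsilon',\eta}(X,Q)=0$ for every $\varepsilon'$.

**Theorem 6.1.** Let $\mathcal M$ be $\varepsilon$-DP under substitute adjacency, and let $\psi$, $1/\eta$ and $m$ be sufficiently large.

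- **(a)** On some $\frac12$-trivial median instance of spread at most $\psi$, $\mathcal M$ has error $\Omega(\log\log\psi/\varepsilon)$ with probability at least $1/2$.
- **(b)** On some $\eta$-trivial median instance of spread at most $1/\eta$, $\mathcal M$ has error $\Omega(\log(1/\eta)/\varepsilon)$ with probability at least $1/2$.
- **(c)** If $\varepsilon\ge m^{-1/2}$, then on some $\frac12$-trivial instance with $m$ points, $m$ quantiles and spread at most $16^m$, $\mathcal M$ has expected error $\Omega(\log^2m/\varepsilon)$.

The proof is in Appendix C. Theorem 5.3 matches all three bounds, with constant $\beta$ in (a) and (b), and with $\beta=1/m$ in (c).

## 7 Conclusion

A packing condition on dyadic cells gives both a lower bound for mechanisms tailored to a dataset and an upper bound for one efficient mechanism. The resulting guarantee is instance-optimal up to constant factors in privacy and error, with additive terms of optimal order. It remains open to bring the factor in $\varepsilon$ close to $1$, and to find the corresponding theorem for approximate privacy.

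## References

[1] J. Imola, F. Boninsegna, H. Keller, A. Aamand, A. Roy Chowdhury, R. Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662.

[2] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[3] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[4] H. Kaplan, S. Schnapp, U. Stemmer. Differentially private approximate quantiles. ICML 2022.

[5] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[6] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC 2011.

[7] J. Gillenwater, M. Joseph, A. Kulesza. Differentially private quantiles. ICML 2021.

[8] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.

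[9] W. Dong, K. Yi. Universal private estimators. arXiv:2111.02598.

[10] M. Khodak, K. Amin, T. Dick, S. Vassilvitskii. Learning-augmented private algorithms for multiple quantile release. ICML 2023.

[11] C. Lalanne, A. Garivier, R. Gribonval. Private statistical estimation of many quantiles. ICML 2023.

[12] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[13] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

[14] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[16] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

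[17] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. APPROX-RANDOM 2013.

[18] Hierarchies for free: optimal pure-DP heavy hitters on trees. arXiv:2612.48697.

[19] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[20] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

## A Omitted Proofs From Sections 3 and 4

### A.1 Proof of Lemma 3.2

Let $X,X'$ be add/remove adjacent. All ranks differ by at most $1$, so $T_{h+1}(X',\mathbf r)\subseteq T_h(X,\mathbf r)$. Also $X(a)+h\le X'(a)+h+1$. Hence if $h$ is admissible for $X$, then $h+1$ is admissible for $X'$. The first claim follows by symmetry.

The second claim follows in the same way from $T_{h+s}(X,\mathbf r')\subseteq T_h(X,\mathbf r)$, where $s=\|\mathbf r-\mathbf r'\|_\infty$.

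For the third, suppose $N_{T_H}(a)>0$. Then $X(a)\ge2H+2$, so (A1) gives $2\kappa N_{T_H}(a)\le2X(a)$. ∎

### A.2 Proof of Lemma 4.1

Let the new point have position $s$ in $X'$. Thus $x_{(i)}$ has position $i$ in $X'$ if $i<s$, and position $i+1$ otherwise. Let $\tau\in\{1,\dots,p+1\}$ be the least index with $\tilde t_\tau\ge s$, and define
$$\sigma(\tilde{\mathbf t})_j=\tilde t_j+\mathbf 1[j>\tau].$$
Coordinates up to $\tau$ are unchanged, so $\sigma$ preserves $\tau$. Subtracting $1$ from the coordinates after $\tau$ is therefore a two-sided inverse of $\sigma$.

Now compare the block of $x_{(i)}$ in the two partitions.

- If $i<s$, its block index is at most $\tau$ and is determined by unchanged coordinates.
- If $i\ge s$, no index $j<\tau$ qualifies in either partition. An index $j>\tau$ qualifies in both or in neither, since $\tilde t_j\ge i$ is equivalent to $\tilde t_j+1\ge i+1$. The index $\tau$ qualifies in both or in neither, unless $i=\tilde t_\tau$.

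So at most one old point changes blocks, which takes two edits. Inserting the new point takes a third. ∎

### A.3 Proof of Theorem 4.2

Consider add/remove adjacency. By Lemma 3.2, releasing $\tilde n$ and then $\tilde H$ is $(2/\kappa)$-DP. Fix these values. They determine $k$, $p$ and $\mathbf t$.

Regard Steps 4–6 as a mechanism $\mathcal B$ on tuples of blocks. An edit of $Y_i$ affects only the slices $S_i^-$ and $S_{i-1}^+$. Each of these gains at most one point and loses at most one point. Hence $s_j$, $g_j$ and $b_j$ change for at most two indices $j$, by at most $1$ at each argument. Steps 4 and 6 therefore cost $4/\kappa$ each.

Given the depths, $K$ and the candidates of Step 5 are public. An edit makes $P$ gain at most one point and lose at most one point. For a disjoint family $\mathcal A$, the sum $\sum_{a\in\mathcal A}P(a)$ then changes by at most $1$, and hence so does the deficit. The score of Step 5 has sensitivity at most $3$, so this step costs $6/\kappa$. In total, $\mathcal B$ is $(14/\kappa)$-DP with respect to one edit.

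The probability that Steps 3–6 give an output in a set $S$ is
$$\sum_{\tilde{\mathbf t}\in\mathbb Z^p}\Pr[\mathbf t+\xi=\tilde{\mathbf t}]\cdot\Pr[\mathcal B(Y(X,\tilde{\mathbf t}))\in S].$$
Let $X'$ be $X$ with a point added. By Lemmas 3.3 and 4.1, the term for $(X,\tilde{\mathbf t})$ and the term for $(X',\sigma(\tilde{\mathbf t}))$ are within a factor $e^{(1+3\cdot14)/\kappa}$ of each other. Since $\sigma$ is a bijection, so are the two sums.

Step 7 is post-processing, so the total cost is $45/\kappa\le\varepsilon/2$. A substitution consists of one removal and one addition. ∎

## B Omitted Proofs From Section 5

### B.1 Proof of Theorem 5.1: Error

**Steps 1–3.** Except with probability $\beta/4+4e^{-w/\kappa}$, each of $|\zeta_1|$, $|\zeta_2|$ and $\|\xi\|_\infty$ is at most $w$. Fix such an outcome. Then $\|\bar{\mathbf r}-\mathbf r\|_\infty\le w$, and Lemma 3.2 gives $|\tilde H-H|\le2w$. Thus
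$$12(H+w)\le k\le12(H+5w).\tag{1}$$

If $p=0$, only the analysis of Step 7 is needed. Otherwise, consecutive terms of $0,\tilde t_1,\dots,\tilde t_p,n$ increase by at least $k$. So $S_j^-$ consists of the points in positions $\tilde t_j-k+1,\dots,\tilde t_j$, and $S_j^+$ consists of the next $k$ points. We record two facts.

- **(F1)** If $s_j(v)>0$, then $x_{(\tilde t_j)}\in v$, because $v$ is an interval that meets both slices.
- **(F2)** If $s_j(v)\ge k/4$, then $v\in T_H$.

For (F2), write $v=[y,y')$. Then $\mathsf{rank}_X(y)\le\tilde t_j-k/4$ and $\mathsf{rank}_X(y')\ge\tilde t_j+k/4$. Some $r_i$ is within $2w$ of $\tilde t_j$, and $k/4>H+2w$ by (1). So $v$ $H$-encloses $r_i$.

**Step 4.** We have $g_j(0)=k$. By (F2) and (A2), every $d$ with $g_j(d)\ge k/4$ satisfies $d+2\le e^{H/\kappa}$. Hence there is a largest $d$ with $g_j(d)\ge k/2$. Its score is at least $k/2$, and its prior weight $1/((d+1)(d+2))$ is at least $e^{-2H/\kappa}$.

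The prior weights sum to $1$. So a depth with score below $k/4$ is drawn with probability at most $e^{2H/\kappa-k/(4\kappa)}\le e^{-w/\kappa}$. Except with probability $me^{-w/\kappa}$, we therefore have for all $j$
$$g_j(D_j)\ge k/4,\qquad g_j(D_j+1)\le3k/4,\qquad L+2\le e^{H/\kappa}.\tag{2}$$

Fix such depths, and let $u_j^*$ be the cell of depth $D_j$ containing $x_{(\tilde t_j)}$. By (F1), $s_j(u_j^*)\ge k/4$, and $s_j$ vanishes on all other cells of that depth. The tuple $\mathbf u^*$ is ordered. By (F2), $T(\mathbf u^*)\subseteq T_H$.

**Step 5: the correct tuple has deficit zero.** Suppose $N_{T(\mathbf u^*)}(a)>0$. Lemma 3.2 and $|T(\mathbf u^*)|\le p(L+1)$ give
$$\kappa N_{T(\mathbf u^*)}(a)\le\min\{X(a),K\}.$$
The cell $a$ contains some $u_j^*$, so its points occupy an interval of positions that includes $\tilde t_j$. Every point with position in $(\tilde t_j-K,\tilde t_j+K]$ is among the $K$ largest or the $K$ smallest of its block, and so belongs to $P$. The interval of positions either stays inside this window or covers one half of it. Hence $P(a)\ge\min\{X(a),K\}$.

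Every summand in the definition of the deficit is therefore nonpositive, and $\mathsf{def}_P(\mathbf u^*)=0$.

**Step 5: the other tuples have small total weight.** In this part all cells have depth at most $L$. Call a cell *heavy* if $P(v)>\kappa$, and *light* otherwise. A *top* cell is a light cell that is the root or has a heavy parent. Top cells are pairwise disjoint, and every light cell lies in one.

Since $|P|\le2K(p+1)\le4\kappa p^2(L+1)$, there are at most $4p^2(L+1)^2$ heavy cells. Every heavy or top cell is the root or a child of a heavy cell, so there are at most $9p^2(L+1)^2$ of them together.

Let $F$ consist of the heavy cells and of all cells that lie in a top cell and share an endpoint with it. Each top cell contributes at most $2L+1$ cells, so $|F|\le18p^2(L+1)^3$. The set $F$ contains the root and is closed under taking ancestors. Each $v\notin F$ satisfies $v\Subset a$ for exactly one top cell $a$.

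For $J\subseteq[p]$, let $T_J$ be the set of ancestors of the cells $u_j$ with $j\in J$. At most $|J|$ top cells belong to $T_J$, and each holds at most $\kappa$ points of $P$. Taking these cells as $\mathcal A$ gives
$$\mathsf{def}_P(\mathbf u)\ge\kappa\big(|T_J\setminus F|-|J|\big).\tag{3}$$

Next we claim that, summing over all cells of the prescribed depths,
$$\sum_{(u_j)_{j\in J}}e^{-|T_J\setminus F|}\le\big(19p^2(L+1)^3\big)^{|J|}.\tag{4}$$
Choose the cells one at a time. Let $F'$ be $F$ together with the ancestors of the cells chosen so far. It is closed under taking ancestors, and $|F'|\le19p^2(L+1)^3$. Group the choices of the next cell $u_j$ by their deepest ancestor $v\in F'$, and let $t=D_j-\mathrm{depth}(v)$. A group has at most $2^t$ members, and each member adds exactly $t$ cells outside $F'$. So each group contributes at most $(2/e)^t\le1$, and each choice contributes a factor at most $|F'|$. This proves (4).

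Now consider the tuples that differ from $\mathbf u^*$ exactly on $J$. Each loses at least $k|J|/4$ in $\sum_js_j$. By (3) and (4), their total weight is at most $W(\mathbf u^*)\lambda^{|J|}$, where
$$\lambda=19e\,p^2(L+1)^3e^{-k/(4\kappa)}\le52m^2e^{-w/\kappa}.$$
The inequality uses (1) and (2). Since $p\lambda\le1$, summing over nonempty $J$ gives
$$\Pr[\mathbf u\ne\mathbf u^*]\le(1+\lambda)^p-1\le2p\lambda\le104m^3e^{-w/\kappa}.$$

**Step 6.** Suppose $\mathbf u=\mathbf u^*$. Let $v=[y,y')$ be the child of $u_j^*$ that contains $x_{(\tilde t_j)}$. Both $y$ and $y'$ are candidates. By (2), $v$ misses at least $k/4$ points of one of the two slices.

If that slice is $S_j^-$, the missed points are below $y$, while all points of $S_j^+$ are at least $y$. So $b_j(y)\ge k/4$. If it is $S_j^+$, the missed points are at least $y'$, while all points of $S_j^-$ are below $y'$. So $b_j(y')\ge k/4$.

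Except with probability $2me^{-k/(4\kappa)}\le 2me^{-w/\kappa}$, every $\hat z_j$ therefore has positive score. A positive score implies $|\mathsf{rank}_X(\hat z_j)-\tilde t_j|\le k$.

**Step 7.** In the first two cases the error is at most $\Delta+2w$. In the third it is at most
$$k+|\tilde t_j-t_j|+|t_j-\bar r_i|+|\bar r_i-r_i|\le k+\Delta+2w=2k+4w.$$
By (1), this is at most $24H+124w$. The total failure probability is at most $\beta/4+111m^3e^{-w/\kappa}\le\beta$. ∎

### B.2 Proof of Theorem 5.1: Running Time

All points in a cell of depth at least $\log\psi$ are equal. If such a cell lies in $T_h$, so does its nonempty child. Then $T_h$ has cells of every depth and (A2) fails. Otherwise $T_h$ has at most $m\log(2\psi)$ cells, and (A1) needs checking only for $a\in T_h$. So Step 1 can try all $h\le n$ in polynomial time. This argument also shows that $L<\log\psi$ on the success event of B.1.

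In Step 4, $g_j(d)$ is constant for $d\ge\log\psi$, and the prior mass of the depths $d\ge D$ is $1/(D+1)$. So the distribution can be sampled directly.

For Step 5, let $v$ be a cell of depth $d$. In an ordered tuple, the indices $j$ with $u_j\subseteq v$ form an interval of the list $(j:D_j\ge d)$. Those with $D_j=d$ have $u_j=v$. The rest split into a prefix placed in the left child and a suffix placed in the right child.

For each $v$ and each such interval, tabulate the sum of $\exp(\sum_js_j(u_j)/\kappa)$ over all placements inside $v$. Classify the placements by four integers:

- the number of cells of $T(\mathbf u)$ contained in $v$;
- the number of these that share the left endpoint of $v$;
- the number that share its right endpoint;
- the deficit, restricted to families of cells inside $v$.

The first three follow from the values at the children, and they determine $N_{T(\mathbf u)}(v)$. The fourth is the maximum of $\kappa N_{T(\mathbf u)}(v)-P(v)$ and the sum of the children's values. All four lie in $[0,K]$.

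Cells of equal depth that contain no data share a table, so at most $(n+1)(L+1)$ cells are processed. At the root we multiply each entry by $e^{-\mathsf{def}/\kappa}$, and we then sample from the top down. ∎

### B.3 Proof of Theorem 5.2

Let $h$ be the maximum in the statement, and let $\varepsilon'=\varepsilon/1100\le1/(12\kappa)$. Let $\mathcal M$ attain $\mathsf{OPT}_{\varepsilon',\eta}(X,Q)$. We show that $h$ is admissible.

Some output has error at most $h$ on $X$. So for each $[y,y')\in T_h$ there is a $z$ with $\mathsf{rank}_X(y)<\mathsf{rank}_X(z)<\mathsf{rank}_X(y')$. The cell thus contains two unequal points, and its depth is less than $\log\psi$. This proves (A2) and shows that $T_h$ is finite.

For (A1), fix $a$ with $N=N_{T_h}(a)>0$. Let $u_1,\dots,u_\ell$ be the inclusion-minimal cells of $\{v\in T_h:v\Subset a\}$, from left to right. They are disjoint, so
$$1\le\ell\le X(a)/(2h).\tag{5}$$

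Let $\mu_i$ be the midpoint of $u_i$, and let $\mu_0$ and $\mu_{\ell+1}$ be the endpoints of $a$. Let $[\mu_{i^*},\mu_{i^*+1})$ be a longest gap between consecutive points $\mu_i$, with length $G$. Assign each remaining gap to its endpoint nearer the longest gap:
$$\gamma_i=\begin{cases}\mu_i-\mu_{i-1}&1\le i\le i^*,\\ \mu_{i+1}-\mu_i&i^*<i\le\ell,\end{cases}\qquad\phi_i=\log\frac{2\gamma_i}{|u_i|}\ge0.$$
We first bound $N$ in terms of $\sum_i\phi_i$, and then bound this sum using privacy.

**Counting cells.** Let $v\in T_h$ with $v\Subset a$, and pick $u_{i_0}\subseteq v$. Suppose first that $i_0\le i^*$. The left neighbor $v^-$ of $v$ lies in $[\mu_0,\mu_{i_0})$. For each $i\le i_0$ whose gap $[\mu_{i-1},\mu_i)$ meets $v^-$, let $v$ charge $\min\{1,\gamma_i/|v|\}$ to $i$. These gaps cover $v^-$, so the charges made by $v$ total at least $1$.

A charged index has $\mu_i\in v^-\cup v$. By minimality, $u_i$ is either contained in $v$ or disjoint from it. In the second case the right half of $u_i$ lies in $v^-$. In both cases $|v|\ge|u_i|/2$.

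If $i_0>i^*$, use the right neighbor of $v$ and the gaps $[\mu_i,\mu_{i+1})$ with $i\ge i_0$ in the same way.

Each index $i$ is charged by at most two cells of each length, and these lengths have the form $2^t|u_i|/2$ with $t\ge0$. Therefore
$$N\le2\sum_{i=1}^\ell\sum_{t\ge0}\min\{1,2^{\phi_i-t}\}\le2\sum_{i=1}^\ell\phi_i+6\ell.\tag{6}$$

**A random distortion.** Draw independent $U_i$ uniformly from $[0,\eta\gamma_i/2]$, and set $\theta_0=\theta_{\ell+1}=0$. For $i=1,\dots,i^*$, put $\theta_i=\theta_{i-1}-U_i$ if $\theta_{i-1}>0$, and $\theta_i=\theta_{i-1}+U_i$ otherwise. For $i=\ell,\dots,i^*+1$, define $\theta_i$ from $\theta_{i+1}$ by the same rule. By induction, $|\theta_i|\le\eta G/2$ for all $i$.

Let $f(\mu_i)=\mu_i+\theta_i$, interpolate linearly, and let $f$ be the identity outside $a$. Its slope is within $\eta$ of $1$ on the longest gap, and within $\eta/2$ of $1$ on the others. So $f$ is an $\eta$-distortion. The datasets $f(X)$ and $X$ differ by at most $X(a)$ substitutions.

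Choose $j(i)$ so that $u_i$ $h$-encloses $r_{j(i)}$. We have $\mathsf{rank}_{f(X)}(f(y))=\mathsf{rank}_X(y)$ for all $y$. So an output $Z$ with error at most $h$ on $f(X)$ has $z_{j(i)}\in f(u_i)$, and hence
$$|z_{j(i)}-\mu_i-\theta_i|\le|u_i|\quad\text{for }i=1,\dots,\ell.$$

Fix $Z$ and reveal the $\theta_i$ in the order of their definition. Given the earlier ones, $\theta_i$ is uniform on an interval of length $\eta\gamma_i/2$. So the $i$th inequality has conditional probability at most $4|u_i|/(\eta\gamma_i)=(8/\eta)2^{-\phi_i}$.

The output $\mathcal M(X)$ is independent of $f$. Accuracy and group privacy now give
$$\frac12\le e^{\varepsilon'X(a)}\Pr_{f,\mathcal M}\big[\mathrm{Err}_{f(X)}(Q,\mathcal M(X))\le h\big]\le e^{\varepsilon'X(a)}(8/\eta)^\ell\,2^{-\sum_i\phi_i}.$$
Thus $\sum_i\phi_i\le1+\frac32\varepsilon'X(a)+\ell\log(8/\eta)$. Substituting in (6), and using $\ell\ge1$ and $\log(1/\eta)\ge1$, we get
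$$N\le3\varepsilon'X(a)+16\ell\log(1/\eta)\le\frac{X(a)}{4\kappa}+\frac{X(a)}{4\kappa}.$$
The last step uses (5) and $h\ge32\kappa\log(1/\eta)$. This proves (A1). ∎

### B.4 Proof of Corollary 5.4

For (a), by Theorem 5.1 it suffices to show that
$$h=\big\lceil\max\{k_0,\ 4\kappa\log(2\rho),\ \kappa\ln(2+\log\psi)\}\big\rceil$$
is admissible. Cells of $T_h$ contain two distinct points, so their depth is below $\log\psi$ and (A2) holds. For (A1), note that
$$N_{T_h}(a)\le\sum_{x\in X\cap a}\ \sum_{v\in T_h:\,x\in v}\frac1{X(v)}.$$
We bound each inner sum by $1/(2\kappa)$.

The cells in an inner sum form a chain of at most $\log(2\psi)$ cells. The smallest $h$-encloses some $r_i$, so all of them contain $x_{(r_i)}$. Group them by the value $k\in\{h,2h,4h,\dots\}$ for which $2k\le X(v)<4k$.

Let $k\le k_1$. A cell in group $k$ contains at least one of $x_{(r_i\pm k)}$ and neither of $x_{(r_i\pm4k)}$. By regularity, the lengths in the group are within a factor $\rho$, so the group has at most $\log(2\rho)$ cells. These groups together contribute at most $\log(2\rho)/h\le1/(4\kappa)$. The groups with $k>k_1$ contribute at most $\log(2\psi)/(2k_1)=1/(4\kappa)$.

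Part (b) is the case $k_0=k_1+1$ and $\rho=1$, where regularity is vacuous. ∎

### B.5 Proof of Lemma 5.5

Let $\varphi$ be the density and $\Phi$ its distribution function. Write $x_{(i)}=\Phi^{-1}(U_{(i)})$ with uniform order statistics $U_{(i)}$, and put $U_{(0)}=0$ and $U_{(n+1)}=1$. We may assume $1\le r_i\le n$ for all $i$.

The difference of two order statistics $k$ positions apart is distributed as $U_{(k)}$. By Chernoff bounds it lies in $[k/(2n),2k/n]$ except with probability $2e^{-k/6}$. Take a union bound over all differences $|U_{(r_i\pm k)}-U_{(r_i)}|$ with $k\ge k_0$. For a suitable $k_0=O(\log(2m/\beta))$, all of these estimates hold with probability at least $1-\beta$.

Put $\nu=\min\{U_{(r_i)},1-U_{(r_i)}\}$. The hypothesis gives $\nu\ge16k_1/n$. So for $k_0\le k\le k_1$, both $U_{(r_i\pm4k)}$ lie within $\nu/2$ of $U_{(r_i)}$.

The function $I=\varphi\circ\Phi^{-1}$ is positive and concave on $(0,1)$, because its derivative $(\ln\varphi)'\circ\Phi^{-1}$ is nonincreasing. Hence $I(t)/I(s)\le t/s$ and $I(s)/I(t)\le(1-s)/(1-t)$ for $s<t$. It follows that $(\Phi^{-1})'=1/I$ varies by a factor of at most $3$ within distance $\nu/2$ of $U_{(r_i)}$. The regularity ratio is therefore at most $3\cdot\frac{16k/n}{k/(2n)}=96$. ∎

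### B.6 Proof of Lemma 5.6

Let $t=\lfloor\ln\psi/\varepsilon\rfloor$, let $n\ge4\kappa\log(2\psi)$ be even, and take any $y\in(0,1/4]$. Put $n/2-t$ points at each of $y$ and $3/4$. Put $t$ points at each of $y+1/\psi$ and $y+2/\psi$.

For any $h\ge0$, each $v\in T_h$ contains both middle values. So $|v|>1/\psi$ and $|T_h|\le\log(2\psi)$. If such a cell has $v\Subset a$, then $a$ contains $v$ and its left neighbor, and hence contains $y$. So $X(a)\ge n/2$, and (A1) holds for every $h$. Therefore $H\le\lceil\kappa\ln(2+\log\psi)\rceil$.

Under the exponential mechanism, the outputs with error below $t$ have total weight $1/\psi$. The outputs in $(1/2,3/4]$ have error $t$ and total weight $e^{-\varepsilon t/2}/4\ge1/(4\sqrt\psi)$. ∎

## C Proof of Theorem 6.1

**(a) and (b).** Let $(y_i,y_i']$, for $i=1,\dots,M$, be disjoint intervals in $(0,1)$. Let $n$ be the largest even integer below $\ln(M/2)/\varepsilon$. Let $X_i$ consist of $n/2$ copies of $y_i$ and $n/2$ copies of $y_i'$.

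On $X_i$, every output outside $(y_i,y_i']$ has error $n/2$. Suppose $\mathcal M(X_i)$ hits this interval with probability at least $1/2$ for every $i$. By group privacy, $\mathcal M(X_1)$ then has total mass at least $Me^{-\varepsilon n}/2>1$, which is impossible. So some $X_i$ forces error $n/2=\Omega(\log M/\varepsilon)$ with probability at least $1/2$.

For (a), take $M=\lfloor\log_{16}\psi\rfloor$, $y_i=16^{-i}$ and $y_i'=4y_i$. Every $\frac12$-distortion has $f(y_i)<2y_i\le f(y_i')$, so the output $2y_i$ is always exact.

For (b), take $M=\lfloor1/(16\eta)\rfloor$, $y_i=8i\eta$ and $y_i'=y_i+4\eta$. An $\eta$-distortion moves each point by at most $\eta$, so the output $y_i+2\eta$ is always exact.

**(c).** We use the pure case of [3, Theorem 1]; see also [2, Theorem 2]. It states that if $\varepsilon\le1$ and $m\varepsilon$ exceeds a universal constant, then every $\varepsilon$-DP mechanism for the prefix sums of $\omega\in\{0,1\}^m$ has expected maximum error $\Omega(\log^2(m\varepsilon)/\varepsilon)$ on some input. This holds even when the mechanism sees all of $\omega$ at once.

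Put $y_i=4^{i-2m-1}$ for $i=1,\dots,2m$, let $q_j=j/m$, and define
$$X_\omega=\{y_t:\omega_t=1\}\cup\{y_{m+t}:\omega_t=0\}.$$
This dataset has $m$ points and spread at most $16^m$. It is $\frac12$-trivial, since the outputs $z_j=2x_{(j)}$ are exact on all its $\frac12$-distortions. Flipping a bit of $\omega$ substitutes one point, and the $t$th prefix sum equals $\mathsf{rank}_{X_\omega}(2y_t)$.

Given an output $Z$ with error $E$, define $R(y)=\max(\{0\}\cup\{j:z_j\le y\})$. If $z_j\le y$, then $j\le\mathsf{rank}_{X_\omega}(y)+E$. If $j+E<\mathsf{rank}_{X_\omega}(y)$, then $z_j<y$. Hence $|R(y)-\mathsf{rank}_{X_\omega}(y)|\le E+1$.

So $\mathcal M$ yields an $\varepsilon$-DP mechanism for prefix sums with error at most $E+1$. The cited bound and $\varepsilon\ge m^{-1/2}$ give (c). ∎

The same reduction with $y_i=i/(2m+1)$, reading the $t$th prefix sum as the rank of $y_{t+1}$, gives the worst-case bound $\Omega(\log^2m/\varepsilon)$ already for spread $O(m)$.
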